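\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.25cm,right=2.25cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The equation of motion of place-cell attractors at high storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place cells are believed to store many spatial charts in one recurrent network, each chart being a continuous attractor along which weak inputs move a bump of activity. We prove this picture for the Battaglia-Treves network with $N$ graded-response neurons and a number $\alpha N$ of charts, for balanced finite-rank kernels on spheres, tori and other homogeneous spaces.

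Our result holds wherever the replica-symmetric equations have a stable retrieval solution. This is a finite-dimensional condition, and no self-averaging is assumed. All the charts then carry attracting manifolds at the same time, and under inputs of any size $\sqrt{\ln N/N}\ll\varepsilon\ll1$ the bump obeys an explicit equation of motion. The other charts act as a viscous medium, whose friction diverges on the de Almeida-Thouless line. The proof rests on an operator-norm version of Gaussian conditioning that applies to non-Gaussian charts.

As a consequence, navigation and storage have different scales. On the circle, with logistic neurons of large gain $\beta$, the mobility of the bump vanishes at $\alpha\simeq1.319/\beta$, while charts remain stored up to a load independent of $\beta$. For noiseless McCulloch-Pitts neurons we prove dry friction at every positive load.
\end{abstract}

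\section{Introduction}

A place cell is a hippocampal neuron that fires when the animal visits a particular region of its environment \cite{OD}. When the environment changes, these regions are reassigned, apparently at random, so that one population carries many unrelated \emph{charts}. The standard explanation is a continuous-attractor neural network whose synapses are a Hebbian sum over the charts \cite{SM,BT}. Such a network has two tasks. It must hold a bump of activity at any position of any chart, and it must let weak sensory or self-motion signals move that bump.

With a single chart both tasks are well understood, since projecting the dynamics on the translation mode gives an equation for the position \cite{Zhang,FWW}. With an extensive number of charts, the analytical theory is mostly about a bump at rest. Battaglia and Treves \cite{BT} and Monasson and Rosay \cite{MR1} computed storage capacities by the replica method. Centonze, Treves, Agliari and Barra \cite{CTAB}, whose work is our starting point, obtained the free energy for binary neurons by Guerra's interpolation, assuming replica symmetry (RS). They also rewrote the network in terms of hidden \emph{chart cells}, and simulated externally driven and self-driven motion. General kernels are treated at the RS level in \cite{Cen}.

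Whether the bump can move at high storage is a separate question, because crosstalk destroys translation invariance. The closest work is \cite{MR2}, where the mobility is computed for one chart, pinning barriers of height $\sqrt N$ are predicted for many charts, and driven motion is simulated; see also \cite{ZLSM,SCT,AB}. On the rigorous side, much is known about isolated memories, from energy barriers \cite{New} and local convexity at small load \cite{BG} to the recent solutions of the Hopfield free energy \cite{ABCHIM,CCM}. Rings of states have been studied in a Hopfield model with two Gaussian patterns \cite{BEN} and in mean-field rotators \cite{LP}. We know of no theorem on the motion of the bump at high storage, and of no formula for its mobility there.

In this work we provide both, for graded-response neurons driven by chart cells. The mechanism is as follows. A retrieved bump has small overlaps with all the other charts, and these must rearrange whenever the bump moves. The rearrangement dissipates energy, and it is amplified by the factor $1/(1-\Gamma)$, where $\Gamma<1$ is the de Almeida-Thouless (AT) condition \cite{AT}. The AT line therefore has a direct meaning for navigation: it is where the mobility of the bump, which is also the gain of path integration, falls to zero.

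Our proof is not perturbative in the load and covers the whole stability region. It builds on Bolthausen's iteration and conditioning method \cite{Bol,BM}, and on Celentano's idea of applying the Sudakov-Fernique inequality after conditioning \cite{Cel}. Those tools need Gaussian disorder, whereas charts are not Gaussian. Universality theorems for iterative schemes \cite{CL,DLS} control empirical averages, which is not enough to bound a Hessian. We close this gap with a measure-preserving flow that performs the conditioning directly on the charts, with an error that vanishes in operator norm.

The paper is organized as follows. Sec.~\ref{sec:model} defines the model and states the main theorem. Sec.~\ref{sec:tech} develops the method and proves it. Sec.~\ref{sec:gain} treats high gain and binary neurons, and Sec.~\ref{sec:end} concludes. Apps.~\ref{app:flow} and \ref{app:convex} contain the two technical proofs.

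\section{The model: from definitions to the motion of the bump}\label{sec:model}

\subsection{Charts, dynamics and cost function}

\begin{definition}(Charts)
Let $\mathbb G\subset SO(d)$ be a compact connected Lie group with Lie algebra $\mathfrak g$, let $\cM\subset S^{d-1}$ be one of its orbits, and let $\eta$ be uniform on $\cM$. We assume that $\E\eta=0$ and that $\Sigma=\E\,\eta\eta^T$ is invertible. The charts are independent copies $\eta_i^\mu$ of $\eta$, with $i\le N$, $\mu\le K$ and $K/N\to\alpha>0$. The couplings are
\[
J_{ij}=\frac1N\sum_{\mu=1}^K\eta_i^\mu\cdot\eta_j^\mu .
\]
\end{definition}

The choice $\cM=S^{d-1}$ gives the couplings of \cite{CTAB} at balanced inhibition ($\lambda=1$ there). The choice $\eta(\theta)=(\sqrt{a_n}\cos n\cdot\theta,\sqrt{a_n}\sin n\cdot\theta)_n$ gives any kernel $\sum_{n\neq0}a_n\cos n\cdot(\theta-\theta')$ on a torus, with finitely many $a_n>0$ summing to one. As in the chart-cell representation of \cite{CTAB}, the diagonal of $J$ is kept.

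\begin{definition}(Dynamics)
The response function $\phi$ is $C^2$, with $\phi,\phi''$ bounded and $0<\phi'\le\kappa$. Given inputs $h_i(t)$, the firing rates obey
\begin{equation}\label{eq:s}
\dot s_i=-s_i+\phi\Big(\sum_jJ_{ij}s_j+h_i\Big).
\end{equation}
\end{definition}

A tonic inhibition can be absorbed in $\phi$. Our main example is $\phi(u)=(1+e^{-\beta u})^{-1}$, the mean activity of a binary neuron at inverse noise $\beta$.

On $\R^N$ we use $\ip uv=N^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|$. The other finite-dimensional spaces carry the Euclidean norm $|\cdot|$. Adjoints and operator norms refer to these choices. Scalar functions act entrywise, and $d\times d$ matrices act chart by chart. Let $A:\R^{dK}\to\R^N$ have rows $(\eta_i^1,\dots,\eta_i^K)$, so that $J=AA^*$. The overlaps $x_\mu=N^{-1}\sum_i\eta_i^\mu s_i$ form the vector $z=(x_1,\dots,x_K)=A^*s$ of chart-cell activities, and \eqref{eq:s} gives the closed equation
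\begin{equation}\label{eq:z}
\dot z=-z+A^*\phi(Az+h).
\end{equation}
For $h=0$ this is the gradient flow of the cost function
\[
\Phi(z)=\frac12|z|^2-\frac1N\sum_iF\big((Az)_i\big),\qquad F'=\phi .
\]
Throughout, $c,C$ denote positive constants independent of $N$.

\subsection{Order parameters, stability and friction}

For $0<\chi<1/\|\Sigma\|$ put
\[
\Theta=\Sigma(1-\chi\Sigma)^{-1},\qquad \tau=R(\chi)=\alpha\tr\Theta,\qquad \gamma^2=R'(\chi)=\alpha\tr\Theta^2 ,
\]
and note that $R''=2\alpha\tr\Theta^3$. When $\kappa\tau<1$, the equation $f(u)=\phi(u+\tau f(u))$ defines an effective response $f$. It is the derivative of $F_\tau(u)=\max_y\{F(u+\tau y)-\tau y^2/2\}$, and one has $\partial_\tau F_\tau=f^2/2$, $\partial_\tau f=ff'$ and $f'=\phi'/(1-\tau\phi')$. With $G$ a standard Gaussian independent of $\eta$, the RS energy is
\[
\mathcal E(x,\sigma,\chi)=\frac12|x|^2+\frac12\chi\sigma^2-\E F_{R(\chi)}(\eta\cdot x+\sigma G).
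\]

\begin{definition}(Retrieval solution)
A retrieval solution is a critical point $(\bar x,\sigma,\chi)$ of $\mathcal E$, in the above domain, with $\bar x\ne0$ and $\sigma>0$. Equivalently, with $f,f'$ evaluated at $\eta\cdot\bar x+\sigma G$,
\begin{equation}\label{eq:RS}
\bar x=\E[\eta f],\qquad \chi=\E f',\qquad q=\E f^2,\qquad \sigma^2=\gamma^2q .
\end{equation}
Its orbit $\cO=\mathbb G\bar x$ is the set of positions of the bump.
\end{definition}

Equations of this type are classical for graded neurons \cite{KBH,SF,BT}. On the sphere they give $\sigma^2=\alpha q/[d(1-\chi/d)^2]$, which has the form of the crosstalk variance in \cite{CTAB}. The second variation of $\mathcal E$ in the direction $(\xi,b,\ell/\sigma)$ is
\begin{equation}\label{eq:H}
\mathcal H(\xi,b,\ell)=|\xi|^2+\chi b^2+2b\ell-\frac{R''}{2R'}\ell^2-\E\Big[f'\,\big(\eta\cdot\xi+bG+\gamma\ell f/\sqrt q\big)^2\Big],
\end{equation}
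and it is strictly concave in $\ell$.

\begin{definition}(Stability)
A retrieval solution is stable if
\begin{align}
&\max_\ell\mathcal H(\xi,b,\ell)>0\quad\text{for all }(\xi,b)\neq0\text{ with }\xi\perp T_{\bar x}\cO,\tag{S}\label{S}\\
&\Gamma:=\gamma^2\,\E f'^2<1 .\tag{AT}\label{AT}
\end{align}
\end{definition}

Condition \eqref{S} says that the solution is a nondegenerate local minimum in $(x,\sigma)$, up to symmetry, once $\chi$ is maximized out. Both conditions involve only integrals over $(\eta,G)$.

\begin{definition}(Friction)
Let $\nu=\alpha\tr[\Sigma(1-\chi\Sigma)^{-2}]$. For $x\in\cO$ and $\xi,\xi'\in T_x\cO$, the friction is
\begin{equation}\label{eq:friction}
\mathcal F_x(\xi,\xi')=\xi\cdot\xi'+\frac{\nu}{1-\Gamma}\,\E\big[f'(\eta\cdot x+\sigma G)^2(\eta\cdot\xi)(\eta\cdot\xi')\big].
\end{equation}
\end{definition}

\subsection{Continuous attractors and their equation of motion}

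We drive the bump in chart $\mu$ by the input
\begin{equation}\label{eq:input}
h_i(t)=\varepsilon\,I(\eta_i^\mu,\varepsilon t)+\varepsilon\,\big(A\,\Omega(\varepsilon t)z(t)\big)_i ,
\end{equation}
where the function $I$ and the $d\times d$ matrix $\Omega$ are bounded and continuous. The first term is a sensory stimulus. The second is a velocity command: it adds the weak coupling $\varepsilon N^{-1}\sum_{\mu'}\eta_i^{\mu'}\cdot\Omega\eta_j^{\mu'}$, which acts in all charts alike. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix a stable retrieval solution. There are constants $c,C,\rho>0$ and, for large $N$, events $\mathcal G_N$ of probability at least $1-N^{-2}$ on which every chart $\mu\le K$ has a $C$-Lipschitz embedding $z^\mu:\cO\to\R^{dK}$, with image $\mathcal A_\mu$, that has the following properties.
\begin{enumerate}
\item[(i)] (Retrieval) Uniformly in $\mu$ and $x\in\cO$, the state $z^\mu(x)$ has overlap $x+o(1)$ with chart $\mu$ and $o(1)$ with each other chart. The empirical law of the pairs $(\eta_i^\mu,\phi(Az^\mu(x))_i)$ converges to the law of $(\eta,f(\eta\cdot x+\sigma G))$.
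\item[(ii)] (Attraction) If $\dist(z(0),\mathcal A_\mu)\le\rho$ and $\bar h=\sup_t\|h(t)\|\le\rho$, then for all $t\ge0$
\[
\dist(z(t),\mathcal A_\mu)+|\dot z(t)|\le C\Big(e^{-ct}\dist(z(0),\mathcal A_\mu)+\bar h+\sqrt{\ln N/N}\Big).
\]
\item[(iii)] (Motion) Let $h$ be given by \eqref{eq:input}, with $\sqrt{\ln N/N}\ll\varepsilon\ll1$. Take any sequence of realizations in $\mathcal G_N$, of charts $\mu$, and of initial states with $|z(0)-z^\mu(X_0)|\to0$ for some $X_0\in\cO$. Then $x_\mu(t/\varepsilon)$ converges, uniformly on bounded intervals, to the curve $X(t)\in\cO$ with $X(0)=X_0$ and
\begin{equation}\label{eq:motion}
\mathcal F_X(\dot X,\xi)=\E\big[I(\eta,t)\,f'(\eta\cdot X+\sigma G)\,\eta\cdot\xi\big]+\xi\cdot\Omega(t)X\qquad\text{for all }\xi\in T_X\cO .
\end{equation}
\end{enumerate}
\end{theorem}

In particular, without input the network remembers every position of every chart for times $o(\sqrt{N/\ln N})$. The barriers predicted in \cite{MR2} suggest that the lower limit on $\varepsilon$ is optimal up to the logarithm.

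\begin{remark}
On the sphere $\nu=d\gamma^2$ and $\mathcal F_x(\xi,\xi')=\xi\cdot\xi'/\mathfrak m$. Writing $\eta_\parallel=\eta\cdot\bar x/|\bar x|$, the \emph{mobility} $\mathfrak m$ is given by
\begin{equation}\label{eq:mob}
\frac1{\mathfrak m}=1+\frac d{d-1}\,\frac{\gamma^2\,\E[f'^2(1-\eta_\parallel^2)]}{1-\Gamma}.
\end{equation}
For $I=0$ and antisymmetric $\Omega$, eq.~\eqref{eq:motion} reads $\dot X=\mathfrak m\,\Omega X$. Hence the bump covers exactly the fraction $\mathfrak m$ of the commanded distance.
\end{remark}

Any stable bump of the one-chart theory provides a solution to which the theorem applies.

\begin{corollary}\label{cor:small}
Let $x_0\ne0$ be a critical point of $\mathcal E_0(x)=\frac12|x|^2-\E F(\eta\cdot x)$ whose Hessian is positive definite on the normal space to $\mathbb Gx_0$. Then for all small $\alpha>0$ there is a stable retrieval solution with $\bar x$ close to $x_0$. On $S^{d-1}$ with logistic neurons, such an $x_0$ exists for every $\beta>4d$.
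\end{corollary}

\begin{proof}
Put $\chi_0=\E\phi'(\eta\cdot x_0)$. The average of $\nabla^2\mathcal E_0$ over the orbit is $1-\chi_0\Sigma$, so this matrix is positive semidefinite. A null vector would be tangent to the orbit at every point. It would then be orthogonal to all points of the orbit, and also lie in their span. Hence $\chi_0\|\Sigma\|<1$.

Now solve \eqref{eq:RS} for $(\bar x,\chi,q)$, with $\bar x$ in the normal space at $x_0$ and the first equation projected on that space. The system is $C^1$ in the unknowns and in $\sqrt\alpha$. At $\alpha=0$ its Jacobian is block triangular and invertible, so the implicit function theorem applies. The normal space is transverse to nearby orbits, so by invariance the unprojected equation holds too. By uniqueness $\bar x$ is fixed by the stabilizer of $x_0$; thus the two orbits have the same dimension and their tangent spaces converge. As $\alpha\to0$ we have $\Gamma\to0$ and
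\[
\mathcal H\to\xi\cdot\nabla^2\mathcal E_0(x_0)\xi+2b\ell-\ell^2\tr\Theta^3/\tr\Theta^2 ,
\]
which gives \eqref{S}. In the logistic case, $\varrho\mapsto\E[\eta_\parallel\phi(\varrho\eta_\parallel)]$ is bounded and strictly concave on $[0,\infty)$, and vanishes at $0$ with slope $\beta/4d$. For $\beta>4d$ it has a positive fixed point, where its slope is less than one.
\end{proof}

\section{Conditioning techniques for place cells}\label{sec:tech}

We first build the attractor in a Hilbert space describing $N=\infty$, and then embed it in the finite network. Next we show that $\Phi$ is convex across it, and finally we study the flow. We work with chart $1$ and write
\[
z=(x_1,w),\qquad A=(U,V),\qquad V=B\Sigma^{1/2},\qquad M=d(K-1).
\]
The $N\times M$ matrix $B$ has independent, centered, isotropic blocks $\Sigma^{-1/2}\eta_i^\mu$. We call its law $\mathsf P$.

Three facts are used repeatedly. First, a net argument and Hoeffding's inequality give a constant $L$ with $\|A\|\le L$ outside an event of probability $e^{-cN}$. Second, $\cM$ is a compact connected manifold, so its products satisfy a logarithmic Sobolev inequality with a fixed constant. Therefore \cite[Ch.~5]{Led} every $1$-Lipschitz function $\Psi$ of the array $(\eta_i^\mu)$ satisfies
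\begin{equation}\label{eq:conc}
\mathbb P(|\Psi-\E\Psi|>t)\le2e^{-ct^2}.
\end{equation}
Third, differentiating the constant function $t\mapsto\E\psi(\eta\cdot e^{t\Xi}x)$, for smooth $\psi$, gives
\begin{equation}\label{eq:sym}
\E[\eta\cdot\Xi x\mid\eta\cdot x]=0\qquad(x\in\R^d,\ \Xi\in\mathfrak g).
\end{equation}

\subsection{The attractor in the thermodynamic limit}

Let $G_1,G_2,\dots$ be independent standard Gaussians, independent of $\eta$, and let $\mathsf H=L^2(\eta,G_1,G_2,\dots)$, with norm $\|\cdot\|_2$. Choose an orthonormal basis $(P_j)_{j\ge1}$ such that $P_j$ depends only on $\eta,G_1,\dots,G_{j-1}$. To obtain one, list the products of Hermite polynomials with a basis of the infinite-dimensional space $L^2(\cM)$, and at step $j$ take the first unused admissible product. Define an isometry $S$ of $\mathsf H$ by $SP_j=G_j$. The variables $SY$ are jointly Gaussian, centered and independent of $\eta$.

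This is a coordinate-free form of state evolution \cite{Bol,BM}, and the contraction argument below is Bolthausen's.

\begin{lemma}\label{lem:limit}
For $x\in\cO$, the map $\mathcal T_xY=f(\eta\cdot x+\gamma SY)$ is a contraction of the sphere $\{\E Y^2=q\}$, with constant $\sqrt\Gamma$, and there $S^*\mathcal T_xY=\chi\gamma Y$. Its fixed point $r_x$ is a $C^1$ function of $x$. The derivative $r'=r'_{x,\xi}$ along $\xi\in T_x\cO$ satisfies, with $f'=f'(\eta\cdot x+\gamma Sr_x)$,
\begin{gather}
r'=f'\,(\eta\cdot\xi+\gamma Sr'),\qquad \E[r'r_x]=0,\qquad S^*r'=\chi\gamma r',\label{eq:r1}\\
\E[r'\mid\eta]=\E[f'\,\eta\cdot\xi\mid\eta],\qquad \E[\eta r']=\xi,\qquad |\xi|^2+\nu\,\E r'^2=\mathcal F_x(\xi,\xi).\label{eq:r2}
\end{gather}
\end{lemma}

\begin{proof}
On the sphere, $\gamma SY$ has variance $\sigma^2$. So $\mathcal T_x$ preserves the sphere by \eqref{eq:RS}, and Gaussian integration by parts gives $\E[\mathcal T_xY\,SY']=\chi\gamma\E[YY']$ for all $Y'\in\mathsf H$. Let $a_n(\eta)$ be the coefficients of $f(\eta\cdot x+\sigma\,\cdot)$ in the orthonormal Hermite basis. If $Y,Y'$ lie on the sphere and $\E[YY']=qs$, then
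\[
\|\mathcal T_xY-\mathcal T_xY'\|_2^2=2\sum_n(1-s^n)\E a_n^2\le2(1-s)\sum_nn\E a_n^2=2(1-s)\sigma^2\E f'^2=\Gamma\|Y-Y'\|_2^2 .
\]
Thus $r_x$ exists and is Lipschitz in $x$.

If $Y\perp r_x$, then $SY$ is independent of $(\eta,Sr_x)$. Hence $\mathcal T'Y:=\gamma f'SY$ has norm $\sqrt\Gamma\|Y\|_2$ and is orthogonal to every function of $(\eta,Sr_x)$, including $r_x$. By \eqref{eq:sym}, $f'\eta\cdot\xi\perp r_x$. We may therefore define $r'=(1-\mathcal T')^{-1}(f'\eta\cdot\xi)$ in $r_x^\perp$.

Let $x'=x+\xi+O(|\xi|^2)$ lie in $\cO$. Since $r_x$ and $r_{x'}$ have equal norms, $r_{x'}-r_x$ is within $O(|\xi|^2)$ of its projection $Y$ on $r_x^\perp$. Taylor's formula and Gaussian fourth moments give $Y=f'\eta\cdot\xi+\mathcal T'Y+O(|\xi|^2)$ in $\mathsf H$. So $r_{x'}=r_x+r'+O(|\xi|^2)$, uniformly in $x$, which proves the $C^1$ claim.

To check $\E[r'SY]=\chi\gamma\E[r'Y]$, note that both sides vanish for $Y=r_x$, by \eqref{eq:sym}, while for $Y\perp r_x$ the pair $(Sr',SY)$ is independent of $(\eta,Sr_x)$. The orthogonality of $\mathcal T'r'$ gives the first identity in \eqref{eq:r2}. It also gives $\E r'^2=\E[f'^2(\eta\cdot\xi)^2]+\Gamma\E r'^2$, which is the third. The second follows from the first by differentiating $x=\E[\eta f(\eta\cdot x+\sigma G)]$ along $\cO$.
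\end{proof}

\subsection{Gaussian conditioning for non-Gaussian charts}

For a Gaussian matrix, the image of one vector can be resampled without changing the rest of the matrix. The same holds approximately under $\mathsf P$, provided the vector is spread out.

\begin{lemma}\label{lem:flow}
Let $B\sim\mathsf P$, $g\sim\mathcal N(0,1_N)$ and $y\sim\mathcal N(0,1_M/N)$ be independent, and let $e\in\R^M$, $p\in\R^N$ satisfy $|e|=\|p\|=1$. There are measurable functions $B'$ of $(e,B,g)$ and $B''$ of $(p,B,y)$, both with law exactly $\mathsf P$, such that
\begin{align*}
\E\|B'-ge^T-B(1-ee^T)\|&\le C\big(N^{-1}+\max_\mu|e_\mu|^2\big)^{1/4},\\
\E\|B''-py^T-(1-pp^*)B\|&\le C\big(N^{-1}\max_ip_i^2\big)^{1/4}.
\end{align*}
\end{lemma}

\begin{proof}See App.~\ref{app:flow}.\end{proof}

Take independent copies $g_j,y_j$ ($j\ge1$) of $g,y$, independent of $U$. For $Y\in\mathsf H$ define $[Y]\in\R^N$ and $y(Y),WY\in\R^M$ by
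\[
[Y]_i=Y(\eta_i^1,g_{1,i},g_{2,i},\dots),\qquad y(Y)=\sum_j\E[YP_j]\,y_j,\qquad WY=(1-\chi\Sigma)^{-1}\Sigma^{1/2}y(Y).
\]
By the law of large numbers, in probability and for any $d\times d$ matrix $\Omega$,
\begin{equation}\label{eq:lln}
\ip{[Y]}{[Y']}\to\E[YY'],\qquad y(Y)\cdot\Omega y(Y')\to\alpha\tr\Omega\;\E[YY'],\qquad WY\cdot WY'\to\nu\E[YY'].
\end{equation}
Put $p_j=[P_j]$ and $e_j=\Theta y_j/\gamma$; both families are asymptotically orthonormal. Fix $k$, and let $\Pi^p,\Pi^e$ project on the orthogonal complements of $p_1,\dots,p_k$ and of $e_1,\dots,e_k$. With $\tilde B\sim\mathsf P$ independent of all the above, set
\begin{equation}\label{eq:Bhat}
\hat B=\sum_{j\le k}\big(p_jy_j^T+g_je_j^T\big)+\Pi^p\tilde B\,\Pi^e .
\end{equation}
We write $a\approx b$ if there are numbers $\delta_k\to0$ such that, for each $k$, the norm of $a-b$ is at most $\delta_k$ with probability tending to one as $N\to\infty$.

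\begin{proposition}\label{prop:couple}
For each $k$ there is a matrix $B\sim\mathsf P$, independent of $U$, with $\|B-\hat B\|\to0$ in probability. For this matrix and every $Y\in\mathsf H$,
\begin{equation}\label{eq:rules}
VWY\approx[\gamma SY+\tau Y],\qquad V^*[Y]\approx(1-\chi\Sigma)WY+\gamma^{-1}\Sigma WS^*Y .
\end{equation}
\end{proposition}

\begin{proof}
Order the pairs of directions and Gaussian vectors as $(p_1,y_1),(e_1,g_1),(p_2,y_2),\dots,(e_k,g_k)$. By the choice of the basis, each direction is a function of $U$ and of the preceding Gaussian vectors. Put $B_{2k}=\tilde B$, and obtain $B_{m-1}$ from $B_m$ by Lemma~\ref{lem:flow}, using the $m$-th pair with its direction normalized (skip the step if the direction is zero). By downward induction, $B_m$ has law $\mathsf P$ conditionally on $U$ and the first $m$ Gaussian vectors. Take $B=B_0$.

The error of each step vanishes in probability, because the maximum of $O(N)$ i.i.d.\ integrable variables is $o(N)$ in probability. Composing the steps gives \eqref{eq:Bhat}, since by \eqref{eq:lln} we have $\ip{p_l}{g_j}\to0$ for $l\le j$ and $y_j\cdot e_l\to0$ for $l\neq j$.

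For $j\le k$, \eqref{eq:lln} and \eqref{eq:Bhat} give $\hat B\,\Theta y_j\approx\gamma g_j+\tau p_j$ and $\hat B^*p_j\approx y_j+\gamma^{-1}\Theta y(S^*P_j)$. These identities yield \eqref{eq:rules} for $Y$ in the span of $P_1,\dots,P_k$, with errors that vanish at fixed $k$. A general $Y$ is replaced by its projection on that span, at a cost controlled by \eqref{eq:lln} and $\|A\|\le L$.
\end{proof}

\subsection{Convexity across the attractor}

For $x\in\cO$, let $\mathcal N_x=(T_x\cO)^\perp\times\R^M$ and let $\Pi_x$ be the orthogonal projection on it. Note that $x\perp T_x\cO$. The limiting local field and its derivative are
\[
\mathsf u_x=\eta\cdot x+\gamma Sr_x+\tau r_x,\qquad \mathsf u'_{x,\xi}=\eta\cdot\xi+\gamma Sr'+\tau r'.
\]
They satisfy $\phi(\mathsf u_x)=r_x$ and $\phi'(\mathsf u_x)\mathsf u'_{x,\xi}=r'$. Since $\nabla^2\Phi(z)=1-A^*\phi'(Az)A$, convexity along $\mathcal N_x$ follows from the next estimate.

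\begin{proposition}\label{prop:convex}
There are $c_0,\rho_0\in(0,1)$ such that, for every $x\in\cO$ and all large $k$, with probability tending to one,
\[
\|\phi'(u)^{1/2}A\Pi_x\|\le1-c_0\qquad\text{for all $u\in\R^N$ with }\|u-[\mathsf u_x]\|\le\rho_0 .
\]
\end{proposition}

\begin{proof}See App.~\ref{app:convex}.\end{proof}

We also need to locate the attractor without using the coupling. For $u\in\R^N$, start from $w^{-1}=0$, $s^0=\sqrt q\,(1,\dots,1)$ and run Bolthausen's iteration
\begin{equation}\label{eq:amp}
w^t=(1-\chi\Sigma)^{-1}(V^*s^t-\chi\Sigma w^{t-1}),\qquad s^{t+1}=f(u+Vw^t-\tau s^t).
\end{equation}
Fix $\rho_1\le\rho_0/(2L+2)$ so small that the nearest-point projection $\pi$ onto $\cO$ is smooth within distance $2\rho_1$ of $\cO$. Fix $n$ with $2\sqrt{\nu q}\,\Gamma^{n/2}\le\rho_1/10$. The map $w^n(u,V)$ is $C$-Lipschitz on $\|V\|\le L+1$.

\begin{definition}(Good chart)
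Chart $1$ is $\delta$-good if $\|A\|\le L+\delta$ and there are vectors $\hat z_x=(x,\hat w_x)$ and $\hat\zeta_{x,\xi}$, for all $x\in\cO$ and unit $\xi\in T_x\cO$, such that:
\begin{enumerate}
\item[(G1)] $\nabla\Phi(\hat z_x)$, $\nabla^2\Phi(\hat z_x)\hat\zeta_{x,\xi}$ and each block of $\hat w_x$ have norm at most $\delta$.
\item[(G2)] The empirical law of $(\eta_i^1,(A\hat z_x)_i,(A\hat\zeta_{x,\xi})_i)$ is within $\delta$ of the law of $(\eta,\mathsf u_x,\mathsf u'_{x,\xi})$ in quadratic Wasserstein distance.
\item[(G3)] All scalar products among the vectors $\hat z_x,\hat\zeta_{x',\xi}$ are within $\delta$ of those among $(x,\sqrt\nu\,r_x)$, $(\xi,\sqrt\nu\,r'_{x',\xi})$ in $\R^d\oplus\mathsf H$. Also $|\hat\zeta_{x,\xi}\cdot\Omega\hat z_x-\xi\cdot\Omega x|\le\delta\|\Omega\|$ for all $d\times d$ matrices $\Omega$.
\item[(G4)] $\|\phi'(u)^{1/2}A\Pi_x\|\le1-c_0+\delta$ whenever $\|u-A\hat z_x\|\le\rho_0-\delta$.
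\item[(G5)] $|w^n(Ux,V)-\hat w_x|\le\rho_1/10+\delta$.
\end{enumerate}
\end{definition}

No continuity in $(x,\xi)$ is required. By \eqref{eq:r1}, the variables $\mathsf u'_{x,\xi}$ have bounded fourth moments. So (G2) and H\"older's inequality give, for all $u\in\R^N$,
\begin{equation}\label{eq:ui}
\big\|\big(\phi'(u)-\phi'(A\hat z_x)\big)A\hat\zeta_{x,\xi}\big\|\le C\big(\delta+\|u-A\hat z_x\|^{1/2}\big).
\end{equation}

\begin{proposition}\label{prop:good}
There is a sequence $\delta_N\to0$ such that, for large $N$, all charts are $\delta_N$-good with probability at least $1-N^{-3}$.
\end{proposition}

\begin{proof}
For fixed $(x,\xi)$, take $\hat z_x=(x,Wr_x)$ and $\hat\zeta_{x,\xi}=(\xi,Wr')$. Lemma~\ref{lem:limit} and \eqref{eq:rules} give
\[
A\hat z_x\approx[\mathsf u_x],\qquad A^*[r_x]\approx\hat z_x,\qquad A\hat\zeta_{x,\xi}\approx[\mathsf u'_{x,\xi}],\qquad A^*[r']\approx\hat\zeta_{x,\xi}.
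\]
These imply (G2) and, with \eqref{eq:ui}, the first two bounds of (G1), all with errors $\approx0$. The blocks of $Wr_x$ are Gaussian with variance $O(1/N)$, which gives the third. Property (G3) follows from \eqref{eq:lln} and $\E[r'r_x]=0$, and (G4) from Proposition~\ref{prop:convex}. For (G5), put $Y^0=\sqrt q$ and $Y^{t+1}=\mathcal T_xY^t$, so that $S^*Y^0=0$ and $S^*Y^{t+1}=\chi\gamma Y^t$. Induction in \eqref{eq:amp} with $u=Ux$ gives $s^t\approx[Y^t]$ and $w^t\approx WY^t$, and $\|Y^n-r_x\|_2\le2\sqrt q\,\Gamma^{n/2}$.

Apply this to a fine finite net of points $x$, with a fine finite net of unit tangent vectors at each. For other $(x,\xi)$, use the $\hat w$ and $\hat\zeta$ of a nearest net point and a nearest vector of its net. Taking $k$ large, we find that for each $\delta>0$ chart $1$ is $\delta$-good with probability tending to one. This is a statement about the law of $A$ alone.

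If $A$ is $\delta$-good and $\|A'-A\|\le\delta\le1$, then $A'$ is $C\sqrt\delta$-good with the same vectors; for the Hessian in (G1) use \eqref{eq:ui}. Apply \eqref{eq:conc} to the Euclidean distance from the set of $\delta$-good arrays. This distance exceeds $\delta\sqrt N$ with probability at most $2e^{-c\delta^2N}$ for large $N$. A union bound over the charts, with $\delta\to0$ slowly enough, concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Assume that chart $1$ is $\delta_N$-good and that $N$ is large.

\paragraph{The manifold.}
By (G4), $\nabla^2\Phi\ge c_0$ along $\mathcal N_x$ throughout the ball $|z-\hat z_x|\le\rho_1$. By (G1), the restriction of $\Phi$ to $\mathcal N_x$ has a unique critical point $z^1(x)$ in this ball, and $|z^1(x)-\hat z_x|\le C\delta_N$. With (G1) and (G2) this proves (i). The first block of $z^1(x)$ projects to $x$ under $\pi$, so $z^1$ is injective.

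Let $|x-x'|$ be smaller than a suitable constant, and put $\tilde z=\Pi_xz^1(x')$. Since $\|\Pi_x-\Pi_{x'}\|\le C|x-x'|$ and $\nabla\Phi$ is $C$-Lipschitz, both $|\tilde z-z^1(x')|$ and $|\Pi_x\nabla\Phi(\tilde z)|$ are at most $C|x-x'|$. By (G3), $\tilde z$ lies in the ball around $\hat z_x$. Strong convexity gives $|\tilde z-z^1(x)|\le C|x-x'|$. As $z^1$ is bounded, it is $C$-Lipschitz.

\paragraph{The residual force.}
We claim that, outside a further event of probability $N^{-4}$,
\begin{equation}\label{eq:drift}
\sup_{x\in\cO}|\nabla\Phi(z^1(x))|\le C\epsilon_N,\qquad\epsilon_N:=\sqrt{\ln N/N}.
\end{equation}
For $\tilde x\in\R^d$, let $w(\tilde x)$ minimize $\Phi(\tilde x,\cdot)$ over the closed ball of radius $\rho_1/2$ around $w^n(U\tilde x,V)$. If the minimizer is not unique, set $w(\tilde x)=0$. For $\Xi\in\mathfrak g$ put
\[
\mathsf t_\Xi(\tilde x)=\ip{U\Xi\tilde x}{\phi(U\tilde x+Vw(\tilde x))}.
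\]
The vector $w(\tilde x)$ is a function of $(U\tilde x,V)$. Given these, the variables $\eta_i^1\cdot\Xi\tilde x$ are independent and bounded, and they are centered by \eqref{eq:sym}. So Hoeffding's inequality gives $|\mathsf t_\Xi|\le C\epsilon_N\|\Xi\|$ on an $N^{-1}$-net of a neighborhood of $\cO$, with the required probability.

If $\tilde x$ is within a small constant distance of $x\in\cO$, then (G5) places the minimization ball inside the region of convexity, with $\hat w_x$ within $\rho_1/5$ of its center. By (G1), $w(\tilde x)$ is then the unique critical point of $\Phi(\tilde x,\cdot)$ in that region, and it is $C$-Lipschitz in $\tilde x$. The bound on $\mathsf t_\Xi$ thus extends to a neighborhood of $\cO$.

Now write $z^1(x)=(\tilde x,w(\tilde x))$ and $\nabla\Phi(z^1(x))=(\xi,0)$, with $\xi\in T_x\cO$. Choose $\Xi\in\mathfrak g$ with $\Xi x=\xi$ and $\|\Xi\|\le C|\xi|$. Then $-\mathsf t_\Xi(\tilde x)=\xi\cdot\Xi\tilde x\ge|\xi|^2(1-C\delta_N)$, which proves \eqref{eq:drift}. We let $\mathcal G_N$ be the event that all charts are $\delta_N$-good and satisfy \eqref{eq:drift}.

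\paragraph{Attraction.}
Write \eqref{eq:z} as $\dot z=-\nabla\Phi(z)+\mathsf f$, where $\mathsf f=A^*(\phi(Az+h)-\phi(Az))$ has norm at most $C\bar h$. Put
\[
z_*=z^1(\pi x_1),\qquad v=z-z_*\in\mathcal N_{\pi x_1},\qquad\mathcal V=\Phi(z)-\Phi(z_*).
\]
Since $\pi$ and $z^1$ are Lipschitz, $|v|$ is comparable to $\dist(z,\mathcal A_1)$ and $|\dot z_*|\le C|\dot z|$. As long as $|v|\le\rho_1/2$, convexity gives $c_0|v|^2/2\le\mathcal V\le|v|^2/2$ and $|\nabla\Phi(z)|\ge c_0|v|$. By \eqref{eq:drift}, for almost every $t$,
\[
\dot{\mathcal V}\le-|\nabla\Phi(z)|^2+C\bar h|\nabla\Phi(z)|+C\epsilon_N\big(|\nabla\Phi(z)|+\bar h\big)\le-c_0^2\,\mathcal V+C(\bar h+\epsilon_N)^2 .
\]
If $\rho$ is small, Gronwall's inequality shows that $|v|$ never reaches $\rho_1/2$ and obeys the bound in (ii). Finally $|\dot z|\le C(|v|+\epsilon_N+\bar h)$, which completes (ii).

\paragraph{Motion.}
Since $\phi$ is bounded, so is $z(t)$. Hence \eqref{eq:input} gives $\bar h\le C\varepsilon$. By (ii), $\sup_t|v|\to0$, and for $t_0<t_1$
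\begin{equation}\label{eq:int}
\int_{t_0/\varepsilon}^{t_1/\varepsilon}\big(|v|+|\dot z|\big)\,dt\le C(t_1-t_0)+o(1).
\end{equation}
So every subsequence of $x_1(\cdot/\varepsilon)$ has a further subsequence converging locally uniformly to a Lipschitz curve $X$ in $\cO$. Eq.~\eqref{eq:motion} has Lipschitz coefficients in $X$, and thus a unique solution. It remains to show that $X$ solves it.

Let $X$ be differentiable at $t_0$. Put $x=X(t_0)$, $t_1=t_0+\Delta$ and $\zeta=\hat\zeta_{x,\xi}$, for a unit $\xi\in T_x\cO$. Between the times $t_0/\varepsilon$ and $t_1/\varepsilon$, the segment from $z_*$ to $z$ stays within $C\Delta+o(1)$ of $\hat z_x$. On it, $|\nabla^2\Phi\,\zeta|\le C\sqrt\Delta+o(1)$ by (G1) and \eqref{eq:ui}. Therefore
\[
|\zeta\cdot\nabla\Phi(z)|\le C\epsilon_N+\big(C\sqrt\Delta+o(1)\big)|v| .
\]
By \eqref{eq:int} and $\epsilon_N\ll\varepsilon$, the time integral of this term is $O(\Delta^{3/2})+o(1)$. Again by \eqref{eq:ui},
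\[
\zeta\cdot\mathsf f=\ip{\phi'(A\hat z_x)A\zeta}{h}+\varepsilon\big(O(\sqrt\Delta)+o(1)\big).
\]
By (G2), the sensory part of $h$ contributes $\varepsilon(\E[r'I]+o(1))$. By (G1) and (G3), the velocity command contributes
\[
\varepsilon\big(\zeta-\nabla^2\Phi(\hat z_x)\zeta\big)\cdot\Omega z=\varepsilon\big(\xi\cdot\Omega x+O(\Delta)+o(1)\big).
\]
Integrate $\zeta\cdot\dot z$, evaluate the endpoints by (G3), and let $N\to\infty$. We obtain
\[
\xi\cdot(X(t_1)-x)+\nu\,\E\big[r'(r_{X(t_1)}-r_x)\big]=\int_{t_0}^{t_1}\big(\E[r'I(\eta,t)]+\xi\cdot\Omega(t)x\big)\,dt+O(\Delta^{3/2}).
\]
Divide by $\Delta$ and let $\Delta\to0$. By \eqref{eq:r2} and polarization, the result is \eqref{eq:motion}. \qed

\section{From graded responses to McCulloch-Pitts neurons}\label{sec:gain}

A bump has an edge, where neurons sit at threshold. At high gain these neurons make $\E f'^2$ large, and they alone determine the mobility. This leads to a closed formula. Below, $c_d(1-t^2)^{(d-3)/2}$ is the density of $\eta_\parallel$ on $S^{d-1}$, and $\varrho_0=\E(\eta_\parallel)_+=c_d/(d-1)$.

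\subsection{High gain: navigation versus storage}

\begin{theorem}\label{thm:gain}
Let $\cM=S^{d-1}$ and $\phi(u)=(1+e^{-\beta u})^{-1}$. Parametrize the load by
\[
\alpha\beta=\frac2d(1-\cos\theta),\qquad\theta\in(0,\pi),
\]
and let $\theta_d$ solve $\sin\theta/\theta=1-1/d$. Let $\mathcal J\subset(0,\pi)$ be a compact interval with $\theta_d$ in its interior. For large $\beta$ there is a retrieval solution that depends continuously on $\theta\in\mathcal J$ and satisfies \eqref{S}. As $\beta\to\infty$,
\[
\Gamma\to(d-1)\Big(\frac\theta{\sin\theta}-1\Big)\quad\text{uniformly on }\mathcal J,\qquad \mathfrak m\to1-d\Big(1-\frac{\sin\theta}\theta\Big)\quad\text{for }\theta<\theta_d .
\]
Theorem~\ref{thm:main} applies along this branch up to the first load $\alpha_*(\beta)$ at which $\Gamma=1$. The mobility tends to zero as $\alpha\uparrow\alpha_*(\beta)$, and
\[
\lim_{\beta\to\infty}\beta\alpha_*(\beta)=\frac2d(1-\cos\theta_d).
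\]
This limit is approximately $1.319$ on the circle and $0.617$ on $S^2$.
\end{theorem}

\begin{proof}
Write $\varrho=|\bar x|$. Retrieval solutions are fixed points of $(\varrho,\chi,q)\mapsto(\E[\eta_\parallel f],\E f',\E f^2)$, where $\tau=\alpha d/(d-\chi)$, $\gamma^2=\tau/(d-\chi)$ and $\sigma^2=\gamma^2q$. For a small $\epsilon$, consider the box
\[
|\varrho-\varrho_0|\le\epsilon^2,\qquad|\chi-(d-1)|\le\epsilon,\qquad|q-1/2|\le\epsilon .
\]
On it, $\beta\tau$ stays in a compact subset of $(0,4)$ and $\sigma^2=O(1/\beta)$. So $f$ increases from $0$ to $1$, with
\[
f'(u)=\frac{\beta f(1-f)}{1-\beta\tau f(1-f)}\le C\beta e^{-\beta|u|}.
\]
The event $|\sigma G|>\beta^{-1/4}$ has probability $O(e^{-c\sqrt\beta})$. Outside it, $f'$ concentrates near $\eta_\parallel=0$, where the density of $\eta_\parallel$ is continuous. Hence, for continuous $\psi$ of polynomial growth and uniformly on the box and on $\mathcal J$,
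\begin{align*}
\E[f'\psi(\eta_\parallel,G)]&=\frac{c_d}\varrho\,\E\psi(0,G)+o(1),\\
\tau\E[f'^2\psi(\eta_\parallel,G)]&=\frac{c_d}\varrho\,\E\psi(0,G)\int_0^1\frac{\beta\tau p(1-p)}{1-\beta\tau p(1-p)}\,dp+o(1).
\end{align*}
The map therefore converges uniformly to $(\varrho_0,c_d/\varrho,1/2)$, which lies in the interior of the box. Brouwer's theorem gives a fixed point, and all fixed points tend to $(\varrho_0,d-1,1/2)$.

At these points, for radial $\xi$, the form \eqref{eq:H} tends to $|\xi|^2+2b\ell-\ell^2$. Its maximum over $\ell$ is $|\xi|^2+b^2$, so \eqref{S} holds. The form is also nondegenerate. By the implicit function theorem and compactness, the fixed points form a finite covering of $\mathcal J$, which provides a continuous branch.

Along it $\beta\tau\to4\sin^2(\theta/2)$, so the last integral tends to $\theta/\sin\theta-1$. Since $\gamma^2/\tau\to1$, this gives the limit of $\Gamma$. In \eqref{eq:mob}, the numerator $\gamma^2\E[f'^2(1-\eta_\parallel^2)]$ equals $\Gamma+o(1)$. The other claims follow, because $\theta/\sin\theta$ is strictly increasing.
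\end{proof}

The charts are still stored when this mobility vanishes, as a barrier argument in the manner of Newman \cite{New} shows. Let $\mathcal S_\mu$ be the set of $z$ with $|x_\mu|=\varrho_0$ and all other overlaps zero.

\begin{proposition}\label{prop:store}
On $S^{d-1}$ with logistic neurons there are $\alpha_0,\beta_0,\rho'>0$, depending only on $d$, with the following property. If $\alpha\le\alpha_0$ and $\beta\ge\beta_0$, then with probability tending to one, for every $\mu$, each trajectory with $h=0$ that starts within $\rho'$ of $\mathcal S_\mu$ stays within $\varrho_0/4$ of it forever.
\end{proposition}

\begin{proof}
Take $F(u)=\beta^{-1}\ln(1+e^{\beta u})$, and let $\Phi_\infty$ be the cost with $u_+$ in place of $F$. Then $|\Phi-\Phi_\infty|\le\beta^{-1}\ln2$. Symmetrization, the contraction principle \cite[Ch.~4]{LT} and \eqref{eq:conc} give $\sup_{|z|\le1}|\Phi_\infty-\E\Phi_\infty|\le5\sqrt\alpha$ with probability tending to one.

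For $\varrho$ near $\varrho_0$ and all real $y$, we have $\frac12\E|\varrho\eta_\parallel+y|=\varrho\varrho_0+c_dy^2/2\varrho+O(y^4)$. The crosstalk $(Vw)_i$ is centered, with variance $|w|^2/d$ and fourth moment at most $3|w|^4$. Hence
\[
\E\Phi_\infty(z)=-\frac{\varrho_0^2}2+\frac{(|x_1|-\varrho_0)^2}2+\frac{|w|^2}{2d}+O\big(\dist(z,\mathcal S_1)^3\big).
\]
Choose a small $\rho''<\varrho_0/4$, and then $\rho',\alpha_0,1/\beta_0$ small. The cost at distance $\rho''$ from $\mathcal S_\mu$ then exceeds all its values within distance $\rho'$, and a gradient flow cannot cross this barrier.
\end{proof}

\subsection{Infinite gain: dry friction}

Theorem~\ref{thm:gain} suggests that noiseless binary neurons have no mobility at any positive load. We now prove this for the zero-noise limit of the chart-cell update of \cite{CTAB}, and for any $\cM$.

\begin{theorem}\label{thm:dry}
For every $\alpha>0$ there are $h_0,c,C>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, the following holds. Let $s^t\in\{0,1\}^N$ evolve by applying the rule $s_i^{t+1}=\mathbf 1\{(Js^t)_i+h_i^t>0\}$ to an arbitrary set of neurons at each step. If $|h_i^t|\le h_0$ for all $i,t$, then
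\[
\sum_{t=0}^\infty|x_\mu^{t+1}-x_\mu^t|\le C\qquad\text{for every }\mu .
\]
Thus no input below $h_0$ can sustain a nonzero mean velocity.
\end{theorem}

\begin{proof}
We claim that $|A^*\Delta|^2\ge c_1\|\Delta\|^2$ for all $\Delta\in\{0,\pm1\}^N$, with $c_1>0$ and the stated probability. If $\Delta$ has $m\ge1$ nonzero entries, then $|A^*\Delta|^2=\|\Delta\|^2N^{-1}\sum_\mu|Y_\mu|^2$, where the $Y_\mu=m^{-1/2}\sum_i\Delta_i\eta_i^\mu$ are i.i.d. Since $\E|Y_\mu|^2=1$ and $\E|Y_\mu|^4\le3$, the Paley-Zygmund inequality gives $\mathbb P(|Y_\mu|^2\ge1/2)\ge1/12$. So $\sum_\mu|Y_\mu|^2\ge K/48$ with probability at least $1-e^{-cK}$. This allows a union bound over all $\Delta$ with $m\le\delta N$, for a small $\delta$.

For $m>\delta N$, the Berry-Esseen theorem gives $\mathbb P(|Y_\mu|\le a)\le Ca$ for fixed $a>0$ and large $N$. The probability that at least half of the $|Y_\mu|$ are below $a$ is then at most $2^K(Ca)^{K/2}$, which is below $4^{-N}$ for small $a$. A union bound over $3^N$ vectors proves the claim.

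Now let $\Delta=s^{t+1}-s^t$ and $h_0=c_1/4$. The update rule gives $\ip\Delta{Js^t}\ge-\ip\Delta{h^t}\ge-h_0\|\Delta\|^2$. Therefore
\[
\tfrac12|A^*s^{t+1}|^2-\tfrac12|A^*s^t|^2=\ip\Delta{Js^t}+\tfrac12|A^*\Delta|^2\ge h_0\|\Delta\|^2\ge h_0|x_\mu^{t+1}-x_\mu^t| .
\]
Sum over $t$ and use $|A^*s|\le L$.
\end{proof}

\section{Conclusions}\label{sec:end}

A Hebbian network of graded neurons can hold an extensive number of continuous attractors, and weak inputs steer the bump on each of them. Throughout the RS stability region, the effect of the other charts on this motion is captured by the effective response $f$, the noise $\sigma$ and the friction \eqref{eq:friction}. Two predictions follow for the model. Storing further charts changes the gain of path integration in the old ones. Moreover, steep response functions, which are harmless for storage, make the mobility vanish at a load of order $1/\beta$.

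Some questions remain open. We have not described the motion at finite gain beyond the AT line, where we expect a velocity sublinear in the input. We have not treated stochastic binary neurons at positive temperature, or unbalanced feedback inhibition. The constants in Theorem~\ref{thm:gain} and the proof of Theorem~\ref{thm:dry} use the diagonal of $J$. Finally, Lemma~\ref{lem:flow} uses nothing specific to place cells, and it may serve in other problems where local convexity is known only for Gaussian disorder.

\appendix

\section{Resampling via a measure-preserving flow}\label{app:flow}

We prove Lemma~\ref{lem:flow}. The construction combines a Stein kernel with an auxiliary Gaussian variable, in the manner of the Nos\'e-Hoover thermostat \cite{Hoo}.

Let $b(\eta)=\Sigma^{-1/2}\eta$. Since $\E b=0$, there is a smooth $\psi:\cM\to\R^d$ with $-\Delta_\cM\psi=b$. The matrix $\mathsf T_{jl}=\nabla b_j\cdot\nabla\psi_l$ is bounded, and integration by parts gives $\E\mathsf T=\E\,bb^T=1$.

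We treat both cases at once. Let $\mathsf g$ be a standard Gaussian vector and $\mathcal L$ a linear isometry into the $N\times M$ matrices with the Frobenius norm. In the first case $\mathsf g=g$ and $\mathcal L\mathsf g=ge^T$. In the second, $\mathsf g=\sqrt Ny$ and $\mathcal L\mathsf g=py^T$. The projection $\mathcal P=\mathcal L\mathcal L^T$ is right multiplication by $ee^T$, or left multiplication by $pp^*$. Consider the flow
\[
\dot\eta_i^\mu=\sum_{l=1}^d(\mathcal L\mathsf g)_{i\mu,l}\,\nabla\psi_l(\eta_i^\mu),\qquad\dot{\mathsf g}=-\mathcal L^TB .
\]
It exists for all times, because $\cM$ is compact and $\dot{\mathsf g}$ is bounded. Its divergence is $-\mathsf g\cdot\mathcal L^TB$, which equals $\frac d{dt}|\mathsf g|^2/2$. By Liouville's theorem it preserves the joint law of $(B,\mathsf g)$. The required matrix is $B(\pi/2)$.

Indeed, $\dot B=\mathcal L\mathsf g+Z$, where $Z$ has blocks $Z_{i\mu}=(\mathsf T(\eta_i^\mu)-1)(\mathcal L\mathsf g)_{i\mu}$. The matrix
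\[
Q(t)=(1-\mathcal P)B(t)+\sin t\;\mathcal PB(t)+\cos t\;\mathcal L\mathsf g(t)
\]
goes from $(1-\mathcal P)B+\mathcal L\mathsf g$ at $t=0$ to $B(\pi/2)$ at $t=\pi/2$. Its derivative is $(1-\mathcal P+\sin t\,\mathcal P)Z$, whose operator norm is at most $\|Z\|$. By stationarity, the expected error is at most $\frac\pi2\E\|Z(0)\|$.

Given $\mathsf g$, the blocks of $Z(0)$ are independent and centered, with $|Z_{i\mu}|^2\le Ca_{i\mu}$, where $a_{i\mu}=|(\mathcal L\mathsf g)_{i\mu}|^2$. Therefore
\[
\E\|Z\|^4\le\frac1{N^2}\,\E\sum_{i,j}\Big(\sum_\mu Z_{i\mu}\cdot Z_{j\mu}\Big)^2\le\frac C{N^2}\,\E\Big[\sum_i\Big(\sum_\mu a_{i\mu}\Big)^2+\sum_\mu\Big(\sum_ia_{i\mu}\Big)^2\Big].
\]
Substituting $a_{i\mu}=g_i^2|e_\mu|^2$, or $a_{i\mu}=p_i^2|y_\mu|^2$, gives the two bounds. \qed

\section{Convexity via Gaussian comparison}\label{app:convex}

We prove Proposition~\ref{prop:convex}. By Proposition~\ref{prop:couple} we may replace $A$ by $\hat A=(U,\hat B\Sigma^{1/2})$. Let $\tilde\E$ be the expectation given $U$ and all $g_j,y_j$ with $j\ge1$. The constants below do not depend on $k$ and, by symmetry, do not depend on $x$.

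\paragraph{Reduction to finitely many weights.}
Let $D=[\phi'(\mathsf u_x)]$ and $\vartheta>0$. For a set $\Lambda$ of at most $\vartheta N$ neurons, put $D_i^\Lambda=\kappa$ on $\Lambda$ and $D_i^\Lambda=\min(D_i+\vartheta,\kappa)$ elsewhere. Take $\rho_0=\vartheta^{3/2}/\sup|\phi''|$. By Markov's inequality, $\|u-[\mathsf u_x]\|\le\rho_0$ implies $\phi'(u)\le D^\Lambda$ for some $\Lambda$.

There are at most $e^{N\vartheta\ln(e/\vartheta)}$ such sets, and $n_\Lambda=\|(D^\Lambda)^{1/2}\hat A\Pi_x\|$ is a $CN^{-1/2}$-Lipschitz function of $\tilde B$. By \eqref{eq:conc} and a union bound, it suffices to find $c_0$, independent of small $\vartheta$, such that for large $k$
\begin{equation}\label{eq:goal}
\max_\Lambda\tilde\E\,n_\Lambda\le1-3c_0\qquad\text{with probability tending to one.}
\end{equation}

\paragraph{Reduction to Gaussian vectors.}
We use the edge universality theorem of Brailovskaya and van Handel \cite[Sec.~2.2.1]{BvH}. Let $X=Z_0+\sum_jZ_j$ be a symmetric $m\times m$ matrix, with $Z_0$ deterministic and the $Z_j$ independent, centered and of norm at most $\mathsf R$. Put $\mathsf s^2=\|\E(X-Z_0)^2\|$ and $\mathsf s_*^2=\sup_{|a|=|b|=1}\E(a^T(X-Z_0)b)^2$. If $X'$ is Gaussian with the same mean and covariance, then
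\[
\big|\E\|X\|-\E\|X'\|\big|\le C\big(\mathsf s_*(\ln m)^{1/2}+\mathsf R^{1/3}\mathsf s^{2/3}(\ln m)^{2/3}+\mathsf R\ln m\big).
\]
For the symmetric dilation of $(D^\Lambda)^{1/2}\hat A\Pi_x$, written as a sum over the blocks of $\tilde B$, we have $\mathsf s\le C$ and $\mathsf s_*,\mathsf R\le CN^{-1/2}$. So in \eqref{eq:goal} we may take $\tilde B$ standard Gaussian.

Now $n_\Lambda$ is the maximum of $\ip p{U\xi+\hat Bv}$ under the constraints
\begin{equation}\label{eq:constr}
\ip p{p/D^\Lambda}=1,\qquad|\xi|^2+v\cdot\Sigma^{-1}v=1,\qquad\xi\perp T_x\cO .
\end{equation}
Put $a_j=\ip p{p_j}$ and $b_j=e_j\cdot v$ for $1\le j\le k$, together with $a_0=\|\Pi^pp\|$ and $b_0=|\Pi^ev|$. Let $g_0,y_0$ be new copies of $g,y$, and let $\mathsf n$ be a new standard Gaussian. The processes
\[
\ip{\Pi^pp}{\tilde B\Pi^ev}+a_0b_0\mathsf n/\sqrt N\qquad\text{and}\qquad b_0\ip{\Pi^pp}{g_0}+a_0\,y_0\cdot\Pi^ev
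\]
have equal variances. Marking a second index point by primes, the covariance of the first exceeds that of the second by
\[
N^{-1}\big(a_0a_0'-\ip{\Pi^pp}{\Pi^pp'}\big)\big(b_0b_0'-\Pi^ev\cdot\Pi^ev'\big)\ge0 .
\]
The Sudakov-Fernique inequality, which allows a common mean function \cite[Sec.~2.2]{AdT}, lets us replace the first process by the second. Removing the finite-rank projections from $g_0,y_0$ costs $o(1)$. Hence $\tilde\E n_\Lambda\le\tilde\E\max\mathcal B+o(1)$, where
\[
\mathcal B=\ip p{U\xi}+\sum_{j=0}^k\big(b_j\ip p{g_j}+a_j\,y_j\cdot v\big)
\]
and the maximum is over \eqref{eq:constr} and over $\Lambda$. This maximum is a $CN^{-1/2}$-Lipschitz function of $(g_0,\sqrt Ny_0)$, so it concentrates around its $\tilde\E$-mean. It is therefore enough to bound it with high probability.

\paragraph{Recovering the RS Hessian.}
Let $\hat r=r_x/\sqrt q$, with coordinates $\hat r_j=\E[\hat rP_j]$ and $\hat r_0=0$. Extend $(a_j)$ and $(b_j)$ by zero for $j>k$. Let $a,b$ be their components along the unit sequence $(\hat r_j)$, and let $a_\perp,b_\perp$ be the norms of the orthogonal parts. Adjoin a variable $G_0$ with $[G_0]=g_0$, and put $G=S\hat r$ and $y=y(\hat r)$. Then
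\[
\sum_jb_jg_j=[bG+b_\perp G_\perp],\qquad\sum_ja_jy_j=ay+a_\perp y_\perp .
\]
For fixed coefficients, $G_\perp$ is a standard Gaussian independent of $(\eta,G)$, and $y_\perp$ is an independent copy of $y$. For fixed $k$, the empirical averages used below are polynomials in finitely many bounded coefficients, so they converge uniformly in these coefficients. Also, uniformly under \eqref{eq:constr},
\[
\|p\|^2\approx a^2+a_\perp^2,\qquad|v|^2\approx b^2+b_\perp^2,\qquad\ip p{[\hat r]}\approx a,\qquad\gamma^{-1}\Theta y\cdot v\approx b .
\]
Let $\ell$ be the maximizer in \eqref{S}, a linear function of $(\xi,b)$. Define
\[
Y=\eta\cdot\xi+bG+\gamma\ell\hat r+b_\perp G_\perp,\qquad\omega=(a+\ell\Theta/\gamma)y+a_\perp y_\perp .
\]
Then $\mathcal B\approx\ip p{[Y]}+v\cdot\omega-\gamma\ell a-\ell b$.

For a small $\epsilon>0$, put $\chi_\epsilon=\chi+\epsilon$, $\tau_\epsilon=R(\chi_\epsilon)$, $\Theta_\epsilon=(\Sigma^{-1}-\chi_\epsilon)^{-1}$ and $D_\epsilon^\Lambda=(1/D^\Lambda-\tau_\epsilon)^{-1}$. These are positive and bounded. Adding the two normalizations in \eqref{eq:constr} gives
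\[
2=|\xi|^2+\chi_\epsilon|v|^2+\tau_\epsilon\|p\|^2+\ip p{p/D_\epsilon^\Lambda}+v\cdot\Theta_\epsilon^{-1}v .
\]
Complete the squares in the last two terms. Up to errors $\approx0$,
\begin{equation}\label{eq:squares}
2-2\mathcal B\ge|\xi|^2+\chi_\epsilon(b^2+b_\perp^2)+\tau_\epsilon(a^2+a_\perp^2)+2\gamma\ell a+2\ell b-\omega\cdot\Theta_\epsilon\omega-\ip{D_\epsilon^\Lambda}{[Y]^2}.
\end{equation}
By \eqref{eq:lln},
\[
\omega\cdot\Theta_\epsilon\omega\approx\tau_\epsilon(a^2+a_\perp^2)+2\gamma\ell a+\frac{R''}{2R'}\ell^2+O(\epsilon|\ell|).
\]
Uniformly in $\Lambda$, the vector $D_\epsilon^\Lambda$ is within $C\sqrt\vartheta$ in norm of $[\phi'/(1-\tau_\epsilon\phi')]$, where $\phi'=\phi'(\mathsf u_x)$. Moreover $\phi'/(1-\tau_\epsilon\phi')=f'+\epsilon\gamma^2f'^2+O(\epsilon^2)$ and $\E Y^4\le C$. So
\[
\ip{D_\epsilon^\Lambda}{[Y]^2}\approx\E\big[f'(\eta\cdot\xi+bG+\gamma\ell\hat r)^2\big]+(\chi+\epsilon\Gamma)b_\perp^2+O\big(\epsilon|\xi|+\epsilon|b|+\epsilon^2+\sqrt\vartheta\big).
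\]
Insert both expressions in \eqref{eq:squares}. The terms containing $a$ and $a_\perp$ cancel, and we are left with
\[
2-2\mathcal B\ge\mathcal H(\xi,b,\ell)+\epsilon(1-\Gamma)b_\perp^2-C\big(\epsilon|\xi|+\epsilon|b|+\epsilon^2+\sqrt\vartheta\big),
\]
again up to errors $\approx0$. By \eqref{S}, $\mathcal H\ge c(|\xi|^2+b^2)$, and by \eqref{AT} the coefficient of $b_\perp^2$ is positive. By \eqref{eq:constr}, $|\xi|^2+b^2+b_\perp^2$ is bounded away from zero. The right-hand side is thus at least $c\epsilon-C\epsilon^2-C\sqrt\vartheta$. Fix $\epsilon$ small, then take $\vartheta$ small and $k$ large. This proves \eqref{eq:goal}, with $c_0$ independent of $\vartheta$. \qed

\end{document}
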